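\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\op}{\mathrm{op}}

\title{Exact Minimum-Energy Distributed Filtering:\\ Stability, and a Two-Thirds Law for Two-Way Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear plant is observed by nodes that share a prior and exchange their full state estimates over noisy links. Existing minimum-energy designs replace the neighbours' estimates by a surrogate model whose weights must be tuned. We study the network with no surrogate, in which every node is the exact minimum-energy estimator for its own data, given that all the other nodes are too. This circular definition is shown to have a unique linear solution. For a plant that is controllable from its disturbance, the errors are bounded if and only if every source component of the graph is collectively detectable, whatever the link noise amplitude $\sigma$. Under these conditions, a connected two-way network also has a finite $H_\infty$ gain. The main result determines how such a network, with at least two nodes and a nonzero sensor, approaches the centralized Kalman--Bucy filter as $\sigma\to0$. The excess squared error over any unit time interval is of exact order $\sigma$ if the row spaces of the sensors are independent, and of exact order $\sigma^{2/3}$ otherwise. The exact filters use their whole data history and a model of the whole network.
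\end{abstract}

\section{INTRODUCTION}

A node of a sensor network often cannot reconstruct the state of a plant from its own measurements and must rely on the estimates of its neighbours. These estimates are not ordinary measurements. They contain the node's own earlier messages, the noise of every link those messages have crossed, and the neighbours' attempts to correct for both. This paper asks what happens when every node accounts for these effects exactly.

The filtering literature has mostly avoided this question by design. The decentralized Kalman filter of Rao \emph{et al.}~\cite{Rao} reproduces the centralized estimate using all-to-all communication. Olfati-Saber~\cite{Olfati} fixed a consensus structure, found that its optimal gains involve all the error cross-covariances, and proved stability for a simplified filter. Battilotti \emph{et al.}~\cite{Battilotti} approach centralized accuracy by using large consensus gains over perfect links. Park and Martins~\cite{Park} identified detectability of the source components as the condition under which convergent observers can be designed. Imperfect links were treated by linear matrix inequalities (LMIs) in~\cite{Ugrinovskii}.

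Our starting point is the filter of Zamani and Ugrinovskii~\cite{ZU}; see also~\cite{ZU2}. Each of their nodes is a minimum-energy estimator in the sense of Mortensen~\cite{Mortensen}, and relies on its neighbours being such estimators as well. To make this tractable, node $i$ uses the surrogate $\hat x_j=x+\eta_{ij}$, with $\eta_{ij}$ regarded as a free disturbance. Convergence is guaranteed when the resulting weights satisfy a network-wide LMI.

Without the surrogate one meets the infinite regress of ``forecasting the forecasts of others''~\cite{Townsend,Kasa}. Borkar and Varaiya~\cite{Borkar} showed that agents who exchange conditional means of a fixed random variable without noise come to agree, in the Gaussian case on the centralized estimate. Vives~\cite{Vives} found a cube-root slowdown when a continuum of agents learns a constant from a noisy public signal. Dasaratha \emph{et al.}~\cite{DGH} considered a moving scalar state with finite memory and noiseless links, and found that aggregation suffers when the agents' signals are too alike. Da Col and Rojas~\cite{DaCol} study hierarchies of locally optimal agents that discard their local histories. We know of no stability theorem or sharp performance estimate for exact estimators of a general, possibly unstable, linear plant on a graph with cycles and noisy links.

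We provide both, for networks with a common prior that exchange full state estimates. The exact network exists and is unique among linear filters. If the plant is controllable from its disturbance, the errors are bounded precisely under the condition of~\cite{Park}, with nothing to tune. Our main result is a dichotomy for two-way networks satisfying these assumptions. The gap to the centralized filter is of order $\sigma$ for independent sensors and of order $\sigma^{2/3}$ for redundant ones, where $\sigma$ is the link noise amplitude. The slower rate is caused by rumours: false signals, started by link noise, that every node attributes to some other node's sensor. For redundant sensors on general strongly connected graphs we only place the gap between $\sigma$ and $\sigma^{1/2}$.

Section~\ref{ME} treats a single minimum-energy filter in the generality we need. Section~\ref{Exact} constructs the exact network, and Section~\ref{Conv} studies its convergence. The dichotomy is proved in Section~\ref{Perf}. Section~\ref{Ex} gives an example and Section~\ref{Concl} concludes.

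\section{Minimum-Energy Filtering}\label{ME}

Consider the plant
\begin{equation}\label{plant}
\dot x=Ax+Bw,\qquad x(0)=x_0\in\mathbb R^n .
\end{equation}
A \emph{scenario} $\omega$ consists of $x_0$, $w$ and finitely many further disturbances, with all disturbances in $\mathcal L_2[0,\infty)$. Its energy $\|\omega\|^2$ is $x_0^\top\mathcal Xx_0$, where $\mathcal X>0$, plus the squared $\mathcal L_2$ norms of the disturbances. Scenarios form a Hilbert space $\Hs$. The prior estimate of $x_0$ is zero, which can be arranged by subtracting its free response.

A \emph{variable} is a bounded linear map $a:\Hs\to\mathbb R^q$. For variables $a,b$ the product $ab^*$ is a matrix, and we put $\langle a,b\rangle=\tr ab^*$ and $\|a\|^2=\langle a,a\rangle$. A \emph{signal} is a continuous family of variables $a(t)$ such that $a(t)\omega$ depends only on $x_0$ and the disturbances on $[0,t]$. The state $x(t)$ is a signal. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_J$ for the norm of $\mathcal L_2(J)$, and $\|\cdot\|_{\op}$ for the operator norm.

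Suppose the data are
\begin{equation}\label{data}
z(t)=h(t)\omega+r(t),
\end{equation}
where $r$ is a subvector of the further disturbances and $h$ is any signal. In particular $h$ may depend on the past of $r$, as it does in a network with cycles. Let $Y(t)\omega=z|_{[0,t]}$, and let $\Pi(t)$ be the orthogonal projection onto $(\ker Y(t))^\perp$. Then $\Pi(t)\omega$ is the scenario of least energy that explains the data. The minimum-energy estimate, its error and the innovation are
\begin{gather*}
\hat x(t)=x(t)\Pi(t),\qquad e=x-\hat x,\\
\nu(t)=z(t)-h(t)\Pi(t)\omega .
\end{gather*}
The matrix $P=ee^*$ measures accuracy, since $\xi^\top P\xi$ is the largest squared error in $\xi^\top x$ over scenarios of unit energy. If instead $x_0\sim N(0,\mathcal X^{-1})$ and the disturbances are independent standard white noises, then $\hat x$ is the conditional mean and $P$ is the error covariance.

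The next lemma is a form of the innovations theorem~\cite{Kailath}. We include a deterministic proof.

\begin{lemma}\label{innov}
Let $\|h(t)\|\le M$ on $[0,T]$. For $t\le T$:

(a) $\|\Pi(t)\omega\|\le k_T\|z\|_{[0,t]}$, where $k_T=\sqrt2\,e^{M^2T}$.

(b) The map $U(t):\omega\mapsto\nu|_{[0,t]}$ satisfies $U^*U=\Pi(t)$ and $UU^*=I$.

(c) $\hat x$ is a signal and $\hat x(0)=0$. With $G=eh^*$, in every scenario
\begin{equation}\label{rep}
\dot{\hat x}=A\hat x+G\nu ,
\end{equation}
and $\dot P=AP+PA^\top+BB^\top-GG^\top$.
\end{lemma}

\begin{proof}
For scenarios whose only nonzero component is $r$, (\ref{data}) is a Volterra equation with $|h(s)\omega|\le M\|r\|_{[0,s]}$. It is solvable for every $z$, and Gronwall's inequality gives $\|r\|_{[0,t]}\le k_T\|z\|_{[0,t]}$. This proves (a).

Let $t'=t+\theta$. Let $R\omega$ and $H\omega$ be the restrictions of $r$ and $h(\cdot)\omega$ to $[t,t']$. Scenarios in the range of $\Pi(t)$ have no disturbance after time $t$. Hence $R\Pi(t)=0$ and $x(t')\Pi(t)=e^{A\theta}\hat x(t)$. Put $Z=R+H(I-\Pi(t))$. Since $\|H\|_{\op}\le M\sqrt\theta$, we have $ZZ^*=I+O(\sqrt\theta)$, and for small $\theta$
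\[
\Pi(t')-\Pi(t)=Z^*(ZZ^*)^{-1}Z .
\]
Since $x(t')R^*=0$ and $x,h$ are uniformly continuous,
\[
x(t')Z^*f=\int_t^{t'}(G(t)+o(1))f(s)\,ds
\]
uniformly in $t$ as $\theta\to0$. Thus $x(t')(\Pi(t')-\Pi(t))=O(\sqrt\theta)$, and $\hat x$ is a signal.

Let $q=\|(\Pi(t')-\Pi(t))\omega\|$. We have $(Z\omega-\nu)(s)=h(s)(\Pi(s)-\Pi(t))\omega$, so $\|Z\omega-\nu\|_{[t,t']}\le M\sqrt\theta\,q$. Therefore
\begin{gather*}
\|\nu\|_{[t,t']}^2=(1+O(\sqrt\theta))\,q^2,\\
\hat x(t')\omega=e^{A\theta}\hat x(t)\omega+G(t)\int_t^{t'}\nu\,ds+o(\sqrt\theta)\,q .
\end{gather*}
Over a uniform partition of $[0,t]$ we have $\sum q^2=\|\Pi(t)\omega\|^2$ and $\sum\sqrt\theta\,q\le\sqrt t\,\|\omega\|$. Refining the partition gives $U^*U=\Pi(t)$ and (\ref{rep}). The Volterra argument used for (a) shows that $U$ is onto, so $UU^*=I$. Finally, (\ref{rep}) and (b) give $\hat x\hat x^*=\int_0^te^{A(t-s)}GG^\top e^{A^\top(t-s)}ds$. The equation for $P=xx^*-\hat x\hat x^*$ follows.
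\end{proof}

\section{Exact Minimum-Energy Distributed Filtering}\label{Exact}

Consider $N$ nodes on a directed graph, and let $\mathcal N_i$ be the set of nodes that send to node $i$. Node $i$ receives
\begin{align}
y_i&=C_ix+v_i,\label{meas}\\
c_{ij}&=\hat x_j+\sigma F_{ij}\epsilon_{ij},\qquad j\in\mathcal N_i.\label{link}
\end{align}
Here $\sigma>0$, the matrices $F_{ij}$ are invertible, and $C_i=0$ is allowed. This is the model of~\cite{ZU} with a common prior, full estimates on the links and normalized sensor noise. A scenario is now $\omega=(x_0,w,(v_i),(\epsilon_{ij}))$. Write $S_{ij}=F_{ij}F_{ij}^\top$, and let $C$ be the stack of all $C_i$.

If the $\hat x_j$ are signals, the data of node $i$ take the form (\ref{data}), with
\[
h_i=\big(C_ix,\ (\sigma^{-1}F_{ij}^{-1}\hat x_j)_j\big),\qquad r_i=\big(v_i,(\epsilon_{ij})_j\big).
\]
Let $Y_i,\Pi_i,\nu_i,G_i$ be the corresponding objects of Section~\ref{ME}. We call the signals $\hat x_1,\dots,\hat x_N$ an \emph{exact network} if
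\begin{equation}\label{fixed}
\hat x_i(t)=x(t)\Pi_i(t)\quad\text{for all $i$ and all $t\ge0$.}
\end{equation}
This is a fixed-point equation, because $\Pi_i$ depends on the neighbours' estimates. As in~\cite{Kasa}, expressing all estimates through the underlying disturbances avoids an explicit hierarchy of estimates of estimates.

\begin{theorem}\label{exist}
For every directed graph and every $\sigma>0$, exactly one family of signals satisfies (\ref{fixed}). Each $\hat x_i(t)$ is a bounded linear function of the data of node $i$ on $[0,t]$.
\end{theorem}

\begin{proof}
Fix $T$. The families of signals on $[0,T]$ with $\|\hat x_i(t)\|\le\|x(t)\|$ form a complete metric space under the uniform norm. It contains every solution. By Lemma~\ref{innov}, the right side of (\ref{fixed}) defines a map $\Gamma$ of this space into itself, and one constant $k_T$ serves the whole space.

Take two families, the second marked by a tilde, and omit the node index. Since $\tilde Y(I-\tilde\Pi)=0$, Lemma~\ref{innov}(a) gives $\|\Pi(I-\tilde\Pi)\|_{\op}\le k_T\|Y-\tilde Y\|_{\op}$. The same holds with the families exchanged. As $\Pi-\tilde\Pi=\Pi(I-\tilde\Pi)-(I-\Pi)\tilde\Pi$,
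\[
\|\Pi(t)-\tilde\Pi(t)\|_{\op}^2\le4k_T^2\int_0^t\|h-\tilde h\|^2ds .
\]
So the squared distance between the images under $\Gamma$ at time $t$ is at most a constant $k$ times the integral over $[0,t]$ of the squared distance between the arguments. Hence $\Gamma^m$ has squared Lipschitz constant at most $(kT)^m/m!$, and $\Gamma$ has a unique fixed point. The fixed points for different $T$ agree. The last claim follows from Lemma~\ref{innov}(a).
\end{proof}

From now on $\hat x_i$ denotes this solution. Put
\begin{gather*}
e_i=x-\hat x_i,\qquad d_{ij}=\hat x_j-\hat x_i=e_i-e_j,\\
P_i=e_ie_i^*,\qquad \Lambda_{ij}=e_id_{ij}^* .
\end{gather*}
Since $e_i\hat x_i^*=0$, we have $e_ix^*=P_i$ and $e_i\hat x_j^*=\Lambda_{ij}$. Lemma~\ref{innov}(c) gives $P_i(0)=\mathcal X^{-1}$ and
\begin{multline}\label{ric}
\dot P_i=AP_i+P_iA^\top+BB^\top-P_iC_i^\top C_iP_i\\
-\sigma^{-2}\sum_{j\in\mathcal N_i}\Lambda_{ij}S_{ij}^{-1}\Lambda_{ij}^\top .
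\end{multline}
These equations are not closed, but we will not need the dynamics of $\Lambda_{ij}$.

A variable $a$ is \emph{known} to node $i$ at time $t$ if $a=a\Pi_i(t)$, that is, if it is determined by the node's data on $[0,t]$. If $b\Pi_i(t)=0$, then $ba^*=0$ for every known $a$. Moreover, every scenario $\zeta=b^*\xi$ is then \emph{invisible} to node $i$: it gives $y_i=0$, $c_{ij}=0$ and $\hat x_i\zeta=0$ on $[0,t]$. In such a scenario (\ref{link}) reads
\begin{equation}\label{invisible}
d_{ij}(s)\zeta=-\sigma F_{ij}\epsilon_{ij}(s),\qquad j\in\mathcal N_i,\ \text{a.e. }s\le t .
\end{equation}

We also need to know that link noise can make different nodes experience different scenarios.

\begin{lemma}\label{splice}
Let $\mathcal C$ be a set of nodes with no incoming link from outside. Suppose scenarios $\rho$ and $\omega_i$, $i\in\mathcal C$, satisfy on $[0,T]$
\[
y_i(\rho)=y_i(\omega_i),\qquad \sigma F_{ij}\epsilon_{ij}(\rho)=c_{ij}(\omega_i)-\hat x_j\omega_j
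\]
for all $i\in\mathcal C$, $j\in\mathcal N_i$. Then $\hat x_i\rho=\hat x_i\omega_i$ on $[0,T]$ for $i\in\mathcal C$.
\end{lemma}

\begin{proof}
Let $g_i=\hat x_i(\rho-\omega_i)$. In the scenario $\rho-\omega_i$, node $i$ receives $y_i=0$ and $c_{ij}=g_j$. By Lemma~\ref{innov}(a), $|g_i(t)|^2$ is at most a constant times $\sum_{j\in\mathcal C}\|g_j\|_{[0,t]}^2$. Gronwall's inequality gives $g_i=0$.
\end{proof}

\section{Convergence Analysis}\label{Conv}

A \emph{source component} is a strongly connected component with no incoming link from outside. It is \emph{detectable} if $A$ and the stack of its matrices $C_i$ form a detectable pair. The graph is \emph{two-way connected} if the links that are present in both directions connect all the nodes. Additional one-way links are allowed.

\begin{theorem}\label{stab}
Let $(A,B)$ be controllable and let $\sigma>0$.

(a) The matrices $P_i(t)$ are all bounded on $[0,\infty)$ if and only if every source component is detectable.

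(b) Suppose this condition holds, and either the graph is two-way connected or $A$ has no eigenvalue on the imaginary axis. Then there is $\gamma<\infty$ such that, in every scenario, $e_i(t)\omega\to0$ and
\begin{equation}\label{hinf}
\sum_{i=1}^N\int_0^\infty|e_i(t)\omega|^2dt\le\gamma^2\|\omega\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Sufficiency in (a).} First let the graph be strongly connected. In this part $c,c'$ are positive constants, independent of $\sigma$ and $t$, that may change from line to line. Let $D=\max_{i,j}\|d_{ij}\|^2$. We have
\begin{equation}\label{pyth}
2\tr\Lambda_{ij}=\|e_i\|^2-\|e_j\|^2+\|d_{ij}\|^2 .
\end{equation}
As in the agreement argument of~\cite{Borkar}, the first two terms cancel when summed around a directed cycle. Every link lies on a cycle, and any two nodes are joined by a path. Therefore
\begin{equation}\label{agree}
\sum_i\sum_{j\in\mathcal N_i}|\Lambda_{ij}|^2\ge cD^2 .
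\end{equation}

Choose $L$ such that $A-LC$ is Hurwitz, and $K>0$ with $(A-LC)^\top K+K(A-LC)=-2I$. Then $A^\top K+KA\le-I+c'C^\top C$. For $V=\sum_i\tr KP_i$, (\ref{ric}) and (\ref{agree}) give
\begin{multline*}
\dot V\le-cV+c'+c'\sum_{i,k}\|C_ke_i\|^2\\
-c\sum_k|P_kC_k^\top|^2-c\sigma^{-2}D^2 .
\end{multline*}
Also
\[
\|C_ke_i\|^2\le2\tr C_kP_kC_k^\top+c'D\le c'(|P_kC_k^\top|+D).
\]
Completing the squares yields
\begin{equation}\label{lyap}
\dot V\le-cV-c\sigma^{-2}D^2+c'(1+\sigma^2).
\end{equation}
Thus $V$ is bounded.

On a general graph this argument covers the source components. Let $p_i=\tr P_i$ and $j\in\mathcal N_i$. By (\ref{ric}) and (\ref{pyth}),
\[
\dot p_i\le c'(1+p_i)-c\sigma^{-2}\max(p_i-p_j,0)^2 .
\]
So $p_i$ is bounded whenever $p_j$ is. Every node is reachable from a source component, and sufficiency follows.

\emph{Necessity in (a).} Suppose $A\xi=\lambda\xi$, $\xi\ne0$, $\operatorname{Re}\lambda\ge0$, and $C_k\xi=0$ on a source component $\mathcal C$. By linearity we may use complex scenarios. Steer the plant from $0$ to $\xi$ during $[0,1]$, set $v_k=-C_kx$ on $[0,1]$ for $k\in\mathcal C$, and use no other disturbance. Then $y_k\equiv0$ on $\mathcal C$. Add $m$ copies of this scenario, delayed by $0,\dots,m-1$ and multiplied by unimodular factors that align their states at time $m$. The sum has energy $O(m)$ and $|x(m)|\ge m|\xi|$. By Lemma~\ref{splice} with $\omega_i=0$, the estimates on $\mathcal C$ vanish. Hence $\tr P_i(m)$ grows at least linearly for $i\in\mathcal C$.

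\emph{Proof of (b).} By (a), the gains $G_i$ are bounded. By Lemma~\ref{innov}, in every scenario
\begin{equation}\label{err}
\dot e_i=Ae_i+u_i,\qquad u_i=Bw-G_i\nu_i,
\end{equation}
and the $\mathcal L_2$ norm of $u_i$ is $O(\|\omega\|)$.

Suppose $A$ has no imaginary-axis eigenvalue. Since $e_i(t)\omega$ is bounded, its antistable part is that of $-\int_t^\infty e^{A(t-s)}u_i(s)\,ds$. Its stable part is given by the usual forward convolution. Both kernels decay exponentially, so (\ref{hinf}) holds.

Suppose instead that the graph is two-way connected. Fix $T$. Let $\mathcal E_i,\mathcal D_{ij}$ map $\omega$ to $e_i\omega,\,d_{ij}\omega\in\mathcal L_2[0,T]$, and put $\gamma_T=\max_i\|\mathcal E_i\|_{\op}<\infty$. For a two-way link and $f\in\mathcal L_2[0,T]$,
\[
\|\mathcal D_{ij}^*f\|^2=2\!\int_0^T\!\!\!\int_0^t\! f(s)^\top d_{ij}(s)(e_i-e_j)(t)^*f(t)\,ds\,dt .
\]
The scenario $e_i(t)^*f(t)$ satisfies (\ref{invisible}) and has no disturbance after time $t$. So the part of the double integral containing $e_i$ equals $-\sigma\int_0^Tf^\top F_{ij}\epsilon_{ij}\,ds$, with $\epsilon_{ij}$ taken from the scenario $\mathcal E_i^*f$. The reverse link handles $e_j$ in the same way. Hence $\|\mathcal D_{ij}\|_{\op}^2=O(\gamma_T)$, uniformly in $T$. The triangle inequality extends this to all pairs of nodes.

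The sensor part of $\nu_k$ is $v_k+C_ke_k\omega$, so $\|C_k\mathcal E_k\|_{\op}\le2$, as in~\cite{Hassibi}. Thus $\|C\mathcal E_i\|_{\op}=O(1+\sqrt{\gamma_T})$. Writing (\ref{err}) as $\dot e_i=(A-LC)e_i+LCe_i+u_i$ gives $\gamma_T=O(1+\sqrt{\gamma_T})$. So $\gamma_T$ is bounded, which proves (\ref{hinf}).

In both cases $e_i\omega$ and its derivative belong to $\mathcal L_2$, so $e_i(t)\omega\to0$.
\end{proof}

Inequality (\ref{hinf}) is a disturbance attenuation property of the kind sought in~\cite{ZU}. The proof of (a) also covers a filter of order $n$, a continuous-time, noisy-link counterpart of the optimal filter in~\cite{Olfati} with all its gains optimized.

\begin{corollary}\label{finite}
Let $\hat x_i(0)=0$ and
\begin{multline}\label{greedy}
\dot{\hat x}_i=A\hat x_i+P_iC_i^\top(y_i-C_i\hat x_i)\\
+\sigma^{-2}\sum_{j\in\mathcal N_i}\Lambda_{ij}S_{ij}^{-1}(c_{ij}-\hat x_i),
\end{multline}
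where $P_i,\Lambda_{ij}$ are formed from the errors of (\ref{greedy}) itself. If every source component is detectable, these matrices exist and are bounded on $[0,\infty)$.
\end{corollary}

\begin{proof}
Substituting the gains into the Lyapunov equation of the errors gives a closed polynomial differential equation for the Gram matrix $[e_ie_j^*]$. Its diagonal blocks satisfy (\ref{ric}). The sufficiency proof above uses only (\ref{ric}) and the Gram structure. It bounds the solution, which therefore exists for all time.
\end{proof}

\section{Network Performance}\label{Perf}

Let $\hat x^c$ be the centralized Kalman--Bucy estimate, which uses all the $y_i$ directly. Let $P^c$ be its error matrix. For a unit interval $J=[\tau,\tau+1]$, $\tau\ge0$, define the excess error
\[
\Delta(t)=\sum_{i=1}^N\tr\big(P_i(t)-P^c(t)\big),\qquad\Delta_J=\int_J\Delta\,dt .
\]
Call the sensors \emph{independent} if the sum of the row spaces of $C_1,\dots,C_N$ is direct, and \emph{redundant} otherwise. In this section $a\lesssim b$ means that $a\le kb$, where $k$ depends on the plant, the prior and the network, but not on $\sigma\in(0,1]$, $t$ or $J$. We write $a\asymp b$ if $a\lesssim b\lesssim a$. The following is our main result.

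\begin{theorem}\label{main}
Let $(A,B)$ be controllable, $(A,C)$ detectable and $C\ne0$. Let the graph be strongly connected with $N\ge2$, and let $0<\sigma\le1$. For every unit interval $J$, the exact network satisfies:

(a) $\sigma\lesssim\Delta_J\lesssim\sigma^{1/2}$;

(b) $\Delta_J\asymp\sigma$ if the sensors are independent;

(c) $\Delta_J\asymp\sigma^{2/3}$ if the sensors are redundant and the graph is two-way connected.
\end{theorem}

\subsection{Preliminaries}

Under these assumptions, $P^c(t)>0$ converges to the positive definite stabilizing solution of the algebraic Riccati equation~\cite{KS}. Hence $P^c$, $(P^c)^{-1}$ and $\dot P^c$ are bounded, and the transition matrix $\Phi(t,s)$ of $A^c=A-P^cC^\top C$ decays exponentially in $t-s$. With $L_k=P^cC_k^\top$,
\begin{equation}\label{central}
\hat x^c(t)=\sum_k\int_0^t\Phi(t,s)L_k(s)y_k(s)\,ds .
\end{equation}

Let $\Pi^y(t)$ be the projection of Section~\ref{ME} for the data $y=(y_i)$. Let $\Pi^c(t)$ be its sum with the projection onto the link disturbances. Then $\hat x^c=x\Pi^y=x\Pi^c$. By Lemma~\ref{splice} with $\omega_i=0$, a scenario in $\ker\Pi^c(t)$ is invisible to every node, so $\Pi_i\le\Pi^c$. The signals $\delta_i=\hat x^c-\hat x_i=x(\Pi^c-\Pi_i)$ therefore satisfy
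\begin{equation}\label{delta}
\begin{gathered}
\delta_i\Pi_i=0,\qquad\delta_i\Pi^c=\delta_i,\qquad d_{ij}=\delta_i-\delta_j,\\
P_i-P^c=\delta_i\delta_i^*,\qquad\Lambda_{ij}=\delta_id_{ij}^* .
\end{gathered}
\end{equation}
In particular $\Delta=\sum_i\|\delta_i\|^2$. Put $\bar\Delta=\sup_J\Delta_J$. Inequality (\ref{lyap}) gives $V\lesssim1$ and $\int_JD^2dt\lesssim\sigma^2$, so
\begin{equation}\label{basic}
|P_i|\lesssim1,\qquad\bar\Delta\lesssim1,\qquad\int_J\|d_{ij}\|^2dt\lesssim\sigma .
\end{equation}

For a signal $a$, let $a^J:\Hs\to\mathcal L_2(J)$ be the map $\omega\mapsto a(\cdot)\omega$. The Schatten norm $\|\cdot\|_{S_p}$ is the $\ell_p$ norm of the singular values. We use the following standard facts~\cite{Simon}:
\begin{gather}
\|a^J\|_{\op}\le\|a^J\|_{S_4}\le\|a^J\|_{S_2}=\Big(\int_J\|a\|^2dt\Big)^{1/2},\label{schatten}\\
\Big|\int_J\langle a,b\rangle\,dt\Big|=|\tr a^J(b^J)^*|\le\|a^J\|_{S_4}\|b^J\|_{S_{4/3}} .\label{holder}
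\end{gather}

The next lemma is the key to both bounds in (c). It shows that disagreements at different times are almost orthogonal.

\begin{lemma}\label{four}
If the graph is two-way connected, then $\|d_{ij}^J\|_{S_4}^4\lesssim\sigma^2\Delta_J$ for all nodes $i,j$.
\end{lemma}

\begin{proof}
By the triangle inequality it suffices to treat a two-way link. Applying (\ref{invisible}) to the scenarios $\delta_i(t)^*\xi$ gives
\[
\int_0^t|d_{ij}(s)\delta_i(t)^*|^2ds\lesssim\sigma^2\|\delta_i(t)\|^2 .
\]
The reverse link gives the same bound with $\delta_j$ in place of $\delta_i$. Since $d_{ij}=\delta_i-\delta_j$,
\[
\int_0^t|d_{ij}(s)d_{ij}(t)^*|^2ds\lesssim\sigma^2\Delta(t).
\]
Now $\|d_{ij}^J\|_{S_4}^4=\|d_{ij}^J(d_{ij}^J)^*\|_{S_2}^2$ is the integral of $|d_{ij}(s)d_{ij}(t)^*|^2$ over $J\times J$. By symmetry this is twice the integral over the part $s\le t$.
\end{proof}

\subsection{Upper bounds in (a) and (c)}

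Let $\iota_k=y_k-C_k\hat x_k$ be the sensor part of $\nu_k$. Insert $y_k=\iota_k+C_kd_{ik}+C_k\hat x_i$ into (\ref{central}). Up to a variable known to node $i$, this expresses $\hat x^c(t)$ as $\sum_km_k(t)+\ell_i(t)$, where
\[
m_k=\int_0^t\Phi L_k\iota_k\,ds,\qquad\ell_i=\sum_k\int_0^t\Phi L_kC_kd_{ik}\,ds .
\]
The variable $m_k(t)$ is known to node $k$, so $\langle\delta_k,m_k\rangle=0$. Hence
\begin{equation}\label{ident}
\|\delta_i\|^2=\langle\delta_i,\hat x^c\rangle=\sum_k\langle d_{ik},m_k\rangle+\langle\delta_i,\ell_i\rangle .
\end{equation}

In every scenario $\dot m_k=A^cm_k+L_k\iota_k$, and $\|\iota_k\|_{[0,\infty)}\le\|\omega\|$ by Lemma~\ref{innov}(b). So $m_k^J$ maps $\Hs$ into the Sobolev space $H^1(J)$ with norm $\lesssim1$. In the cosine basis, the embedding of $H^1(J)$ in $\mathcal L_2(J)$ has singular values $(1+\pi^2l^2)^{-1/2}$, $l\ge0$, each of multiplicity $n$. These belong to $\ell_{4/3}$, so $\|m_k^J\|_{S_{4/3}}\lesssim1$.

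Let $\beta=\sup_{J,i,k}\|d_{ik}^J\|_{S_4}$. Split the integral defining $\ell_i(t)$ at the integers. Each piece is an operator $d_{ik}^{J'}$ followed by a map into $\mathbb R^n$ whose norm decays exponentially with the distance from $J'$ to $t$. Thus $\|\ell_i(t)\|\lesssim\beta$. Integrating (\ref{ident}) and using (\ref{basic}) and (\ref{holder}), we obtain
\[
\bar\Delta\lesssim\beta .
\]
By (\ref{basic}) and (\ref{schatten}), $\beta\lesssim\sigma^{1/2}$, which is the upper bound in (a). On a two-way connected graph, Lemma~\ref{four} gives $\bar\Delta^4\lesssim\sigma^2\bar\Delta$, that is, $\bar\Delta\lesssim\sigma^{2/3}$.

\subsection{Upper bound in (b)}

By independence, there are matrices $E_k$ with $\sum_kE_k=I$, $E_kC_k^\top=C_k^\top$, and $E_kC_l^\top=0$ for $l\ne k$. Put $\Theta_k=P^cE_k(P^c)^{-1}$ and
\begin{multline*}
(\mathcal K_kf)(t)=\Theta_k(t)f(t)\\
+\int_0^t\Phi(t,s)\big(A^c\Theta_k-\Theta_kA^c-\dot\Theta_k\big)f\,ds .
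\end{multline*}
Then $\sum_k\mathcal K_k=I$. Each $\mathcal K_k$ is bounded on signals in the norm $\sup_J(\int_J\|f\|^2dt)^{1/2}$.

If $f$ is absolutely continuous and $f(0)=0$, integration by parts gives $\mathcal K_kf=\int_0^t\Phi\Theta_k(\dot f-A^cf)\,ds$. Therefore $\mathcal K_k\hat x^c=\int_0^t\Phi L_ky_k\,ds$, which is known to node $k$. So is $\mathcal K_k\hat x_k$. Hence $\langle\delta_k,\mathcal K_k\delta_k\rangle=0$ at each time, and
\[
\|\delta_i\|^2=\sum_k\big(\langle d_{ik},\mathcal K_k\delta_i\rangle+\langle\delta_k,\mathcal K_kd_{ik}\rangle\big).
\]
Integrating and using (\ref{basic}) gives $\bar\Delta\lesssim(\sigma\bar\Delta)^{1/2}$, so $\bar\Delta\lesssim\sigma$.

\subsection{Lower bound in (a) and (b)}

Subtract the Riccati equation of $P^c$ from (\ref{ric}), take traces and sum over $i$. By (\ref{delta}), $|\Lambda_{ij}|\lesssim\Delta$ and $|P_i-P^c|\le\Delta$. So, for a constant $k$ independent of $\sigma$,
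\[
\dot\Delta\ge(N-1)|P^cC^\top|^2-k\Delta-k\sigma^{-2}\Delta^2 .
\]
The first term is bounded away from zero. Hence there is $c>0$, independent of $\sigma$, such that $\dot\Delta\ge c$ whenever $\Delta\le c\sigma$. Thus $\Delta(t)\ge c\min(t,\sigma)$, and $\Delta_J\gtrsim\sigma$.

\subsection{Lower bound in (c)}

We find a signal $\varphi$ that every node can attribute to sensors other than its own. We then show that a small $\Delta_J$ forces the nodes to repeat $\varphi$ so faithfully that very little link noise sustains it.

\emph{Step 1: two explanations of one signal.} By redundancy, after relabelling the nodes there are vectors $\mu_k$ with $\sum_kC_k^\top\mu_k=0$ and $b=C_1^\top\mu_1\ne0$. Define two scenarios supported on $J=[\tau,\tau+1]$. In $\omega'$ the only disturbance is $v_1=\mu_1$. In $\omega''$ the only disturbances are $v_k=-\mu_k$, $k\ne1$. Both give the same centralized estimate $\varphi$ on $J$, with
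\[
\dot\varphi=A^c\varphi+P^cb,\qquad\varphi(\tau)=0 .
\]
Multiplying by $b^\top$ and integrating gives $t-\tau\lesssim|\varphi(t)|+\|\varphi\|_J$. Hence $\|\varphi\|_J\gtrsim1$.

\emph{Step 2: every node reproduces $\varphi$.} Let $\eta=(\sigma^2\Delta_J)^{1/4}+\Delta_J$. We claim that
\begin{equation}\label{faithful}
\|\delta_j\omega\|_J\lesssim\eta\quad\text{for all $j$ and }\omega\in\{\omega',\omega''\}.
\end{equation}
Let $U$ be the centralized innovation map on $[0,\tau+1]$, and let $g=U\omega$. Then $g$ vanishes before $\tau$, and $g=y-C\varphi$ is bounded on $J$. Let $g_l$ be $g$ with all blocks except that of sensor $l$ set to zero, and put $\omega^l=U^*g_l$. By Lemma~\ref{innov}(b), $\|\omega^l\|\lesssim1$. Since $\omega$ has no link noise, $\Pi^c(\tau+1)\omega=\sum_l\omega^l$. By (\ref{delta}), for $t\in J$,
\[
\delta_j(t)\omega=\sum_l\big(d_{jl}(t)\omega^l+\delta_l(t)\omega^l\big).
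\]
By Lemma~\ref{four} and (\ref{schatten}), $\|d_{jl}\omega^l\|_J\lesssim(\sigma^2\Delta_J)^{1/4}$.

For the other terms, take a unit vector $\xi$ and put $\zeta=\delta_l(t)^*\xi$. Then
\[
\xi^\top\delta_l(t)\omega^l=\int_Jg_l(s)^\top(U\zeta)(s)\,ds .
\]
As $\zeta$ lies in the range of $\Pi^c(t)$, we have $\Pi^y(\tau+1)\zeta=\Pi^y(t)\zeta$. By Lemma~\ref{innov}(b), $U\zeta$ vanishes after time $t$. Up to time $t$ the scenario $\zeta$ is invisible to node $l$, so block $l$ of $U\zeta$ equals $-C_l\hat x^c(s)\zeta=-C_l\delta_l(s)\zeta$. Therefore $|\delta_l(t)\omega^l|\lesssim\|\delta_l(t)\|\Delta_J^{1/2}$, and $\|\delta_l\omega^l\|_J\lesssim\Delta_J$. This proves (\ref{faithful}).

\emph{Step 3: a rumour.} Put $\omega_1=\omega''$ and $\omega_i=\omega'$ for $i\ne1$. Then $y_i(\omega_i)=0$ for every $i$. Let $\rho$ be the scenario whose only disturbances are link noises on $J$, given by
\[
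\sigma F_{ij}\epsilon_{ij}=\hat x_j\omega_i-\hat x_j\omega_j=\delta_j(\omega_j-\omega_i).
\]
By (\ref{faithful}), $\|\rho\|\lesssim\eta/\sigma$. Lemma~\ref{splice} applies on $[0,\tau+1]$, and gives $\hat x_i\rho=\hat x_i\omega_i=\varphi-\delta_i\omega_i$ on $J$. But no sensor reports anything in $\rho$, so $\hat x^c\rho=0$ and $\hat x_i\rho=-\delta_i\rho$. Thus $\varphi=\delta_i\omega_i-\delta_i\rho$, and
\[
1\lesssim\|\varphi\|_J\lesssim\eta+\Delta_J^{1/2}\eta/\sigma .
\]
Write $\Delta_J=\theta\sigma^{2/3}$. If $\theta\le1$, then $\eta\le2\theta^{1/4}\sigma^{2/3}$, and the right side is at most $4\theta^{1/4}$. Hence $\theta\gtrsim1$. This completes the proof of Theorem~\ref{main}.\hfill$\blacksquare$

\begin{remark}
Theorem~\ref{main} compares a network with the centralized filter for the same sensors. A redundant sensor improves that benchmark, but the network then approaches it more slowly as the links improve.
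\end{remark}

\section{Illustrative Example}\label{Ex}

Take $\dot x=-x+2w$ and two nodes with $y_i=x+v_i$, joined by a two-way link with $F_{12}=F_{21}=1$. The steady-state squared error is $\sqrt5-1\approx1.236$ for an isolated node and $1$ for the centralized filter. The sensors are redundant, so the exact network has excess error of order $\sigma^{2/3}$.

For the filter (\ref{greedy}), symmetry gives $P_1=P_2=P$ and $\Lambda_{12}=\Lambda_{21}=\Lambda$, where
\begin{align*}
\dot P&=4-2P-P^2-\Lambda^2/\sigma^2,\\
\dot\Lambda&=P^2-2(1+P)\Lambda-3\Lambda^2/\sigma^2 .
\end{align*}
At a steady state $\Lambda=O(\sigma)$, so $\Lambda^2/\sigma^2=P^2/3+O(\sigma)$. Hence $P\to(\sqrt{57}-3)/4\approx1.137$ as $\sigma\to0$. Locally optimal gains without memory leave a gap even in this limit.

On the other hand, nodes that give up individual optimality can beat the exact network. In transfer function notation, the stationary centralized estimate is $a_1+a_2$, where $a_i=y_i/(s+3)$. Let
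\[
\hat x_i=a_i+\alpha(c_{ij}-\alpha a_i),\qquad\alpha=\big(1+\sqrt{\sigma(s+1)}\big)^{-2}.
\]
The loop is stable because $|\alpha|\le(1+\sqrt{\sigma/2})^{-2}$ in the right half-plane. Solving it gives
\[
a_1+a_2-\hat x_1=(1-\alpha)a_2-\frac{\sigma\alpha}{1-\alpha^2}(\epsilon_{12}+\alpha\epsilon_{21}).
\]
On the imaginary axis put $u=|s+1|$. Then $|1-\alpha|^2\lesssim\min(\sigma u,1)$ and $|\alpha/(1-\alpha^2)|^2\lesssim\min((\sigma u)^{-1},(\sigma u)^{-2})$. The spectral density of $a_2$ is $O(u^{-2})$. So both terms have spectral density $O(\min(\sigma/u,u^{-2}))$, and the steady-state excess error is $O(\sigma\log(1/\sigma))$ as $\sigma\to0$. The exponent $2/3$ is thus a cost of each node being optimal for itself, rather than a limit imposed by the links.

\section{CONCLUSIONS}\label{Concl}

We have analysed the network of minimum-energy filters that model their neighbours exactly, assuming a common prior and full estimates on the links. It is well defined and needs no tuning. For a plant controllable from its disturbance, its errors are bounded exactly when the source components are detectable. Under the assumptions of Theorem~\ref{main}, a two-way connected network approaches centralized accuracy at the sharp rate $\sigma$ or $\sigma^{2/3}$, according to whether its sensors are independent or redundant.

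Unlike the filters of~\cite{ZU}, the exact filters use their whole data history and a model of the whole network, and our constants depend on the network. The sharp rate for redundant sensors on graphs that are not two-way connected remains open, as does the case of links that carry only part of an estimate.

\end{document}
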